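# Minimax Causal Effect Estimation through a Shared Embedding of Treatment and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shen and Pan estimate a total causal effect with a conditional diffusion model. Its inputs, including the treatment, pass through a $d$-dimensional embedding learned from source data. For a $\beta$-smooth outcome model their rate is $n^{-\beta/(1+d+2\beta)}$. We show that, under positivity and for embeddings smooth in the treatment, a weighted residual correction improves this to $n^{-\beta/(1+\max\{d,2\beta\})}$, up to logarithms, with no Monte Carlo term. More generally, if the embedding has error $\varepsilon$ and smoothness $\gamma$ in the treatment, the rate is
$$(n^{-1}+\varepsilon^2)^{s/(2s+1)}+n^{-\beta/D},\qquad s=\min\{\beta,\gamma,\beta\gamma\},$$
up to $n^{o(1)}$. We prove that this is minimax optimal whenever $\min\{\beta,\gamma\}\le1$ or $d\le2\beta$. In the remaining cases, the values of $D$ in our upper and lower bounds differ by less than $1/d$. The effective dimension $D$ exceeds $d$ and is governed by incidence geometry. It equals $d+1/\gamma$ for $\gamma\le1$, and $5/2+1/(2\gamma)$ for $d=2$ and $1\le\gamma\le2$.

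**Keywords:** causal effect estimation, generative models, knowledge transfer, minimax rates, point–line incidences

## 1. Introduction

A generative model trained on a large source study can compress a treatment and many covariates into a few features. Chen, Shen and Pan (2025), hereafter CSP, build Augmented Causal Effect Estimation (ACEE) on this idea. Their main result, Theorem 5 of the April 2025 version, bounds its mean absolute error by
$$O\Big(n^{-\frac{\beta}{1+d+2\beta}}(\log n)^{\max\{11,(\beta+5)/2\}}+M^{-1/2}+\epsilon_s\Big),\tag{1}$$
where $M$ is the Monte Carlo size and $\epsilon_s$ the source error. The first term is the cost of learning a whole conditional density (Fu et al., 2024; Tian and Shen, 2024). The proof also contains a distribution-shift coefficient $\mathcal T$, absorbed into the $O(\cdot)$, which compares errors under intervention with errors under observation. This leaves open how fast the effect itself can be estimated, and what the shift costs under ordinary positivity.

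For continuous treatments, doubly robust and higher-order estimators attain one-dimensional regression rates under conditions on the treatment density and the outcome regression (Kennedy et al., 2017; Bonvini and Kennedy, 2022). Kim and Wang (2026) obtain minimax integrated risks when the outcome regression lies in a kernel space. Work on learned representations reduces the covariates and keeps the treatment as a separate argument (Schulte et al., 2025; Aradillas Fernandez et al., 2026; Choi et al., 2026). In the model of CSP the embedding mixes the two. As the treatment varies, each individual traces a different curve in feature space, and the risk depends on how these curves can avoid one another. We know of no earlier minimax result for this model.

We make three contributions.

- **Methodology.** We correct ACEE with minimax linear weights (Donoho, 1994; Kallus, 2020; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021), tuned by the method of Lepski (1990). Both tools are established. The procedure needs no treatment model and no knowledge of $\gamma$ or $\varepsilon$.
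- **Statistical guarantee.** We bound its risk for all $\beta,\gamma,d$, with an arbitrary covariate distribution and no smoothness of the treatment density.
- **Optimality.** We prove lower bounds under the conditional density assumption of CSP and compute the effective dimension. In the plane this uses the incidence theorem of Cohen, Pohoata and Zakharov (2025) and an extension to curves of a construction of Pohoata (2026).

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Causal Effect Estimation

### 2.1 The Total Effect over a DAG

In the notation of CSP, let $A=X_k$ be the treatment and $Y=X_j$ the outcome. Let $W=(\boldsymbol X_{k^-},\boldsymbol H)$ collect the predecessors of $A$ and the unmeasured confounders. With $m(a,w)=\mathbb E[Y\mid A=a,W=w]$, the total effect is
$$\tau=\mathbb E[m(x_1,W)-m(x_0,W)].$$
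After rescaling, $x_0\ne x_1$ are interior points of $I=[0,1]$. The treatment may also take values outside $I$, and $W$ may take values in any standard Borel space.

We condition on the source data, so the learned embedding is a fixed measurable map $h(a,w)\in[0,1]^d$. The target units $(Y_i,A_i,W_i)$, $i\le n$, are i.i.d., with $n\ge3$. The procedure uses only
$$Y_i,\qquad Z_i=h(A_i,W_i),\qquad h(x_0,W_i),\qquad h(x_1,W_i).$$
Thus $W$ may be partly latent. Proxies for $\boldsymbol H$ may enter $h$ if they are observed, or are computed from the observed part of $W$ by a rule fixed in advance.

**Definition 1 (Hölder Ball).** For $\alpha>0$ and a function $f$ on a convex set, put $k=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the maximum of the sup norms of the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$. For vector-valued $f$, take the maximum over coordinates. Let $\mathcal G=\{g:[0,1]^d\to\mathbb R:\|g\|_\beta\le1\}$.

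### 2.2 Bias Correction

Fix $B\ge1$. Let $\tilde g\in B\mathcal G$ be a pilot, such as the least squares fit of the diffusion-generated outcomes on their embeddings. Our results hold for any pilot in $B\mathcal G$, however it depends on the data, and so for every $M\ge1$. Put
$$L_ng=\frac1n\sum_{i=1}^n\{g(h(x_1,W_i))-g(h(x_0,W_i))\}.$$
For $\sigma\ge1$ define
$$\Omega(\sigma)=\min_{\omega\in\mathbb R^n}\Big\{\sup_{g\in\mathcal G}\Big|L_ng-\sum_i\omega_ig(Z_i)\Big|+\sigma|\omega|_2\Big\}.$$
Let $\omega^\sigma$ be the minimizer of least norm, and set
$$\hat\tau_\sigma=L_n\tilde g+\sum_i\omega_i^\sigma\{Y_i-\tilde g(Z_i)\}.$$
This has the form of the bias-corrected estimator of CSP, with $\omega^\sigma$ replacing the nearest-neighbor weights.

Let $\sigma$ range over $1,2,4,\dots,\sigma_{\max}$, where $\sigma_{\max}$ is the first power of two not below $\sqrt n$. Let $\hat\sigma$ be the smallest grid value for which the intervals $\hat\tau_\sigma\pm2B\Omega(\sigma)$, $\sigma\ge\hat\sigma$, have a common point. The estimator is $\hat\tau=\hat\tau_{\hat\sigma}$.

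## 3. Theoretical Properties of the Corrected Estimator

Fix $\beta,\gamma>0$ and $\pi_0\in(0,1/2]$. Let $s=\min\{\beta,\gamma,\beta\gamma\}$ and $\varepsilon\in[0,1]$.

**Assumption 1 (Positivity).** Almost surely, $\mathbb P(A\in E\mid W)\ge\pi_0\operatorname{Leb}(E)$ for all Borel $E\subset I$.

**Assumption 2 (Regularity in the Treatment).** On $I$, $\|h(\cdot,w)\|_\gamma\le B$ and $\|m(\cdot,w)\|_s\le B$ for all $w$.

**Assumption 3 (Transfer).** $\operatorname{Var}(Y\mid A,W)\le B^2$, and some $g_0\in B\mathcal G$ satisfies $\mathbb E\{m(A,W)-g_0(h(A,W))\}^2\le\varepsilon^2$.

The conditional density assumption of CSP gives a bounded variance and $m=g_0\circ h^0$, where $h^0$ is the true embedding and $g_0$ is $\beta$-smooth. If $h^0$ is $\gamma$-smooth in $a$, then $m$ is $s$-smooth in $a$. The number $\varepsilon$ is the analogue of $\epsilon_s$ for the conditional mean, and it also includes proxy error. For example, one may take $\varepsilon\le C\|h-h^0\|_{L^2}^{\beta\wedge1}$. Lipschitz ReLU embeddings have $\gamma=1$.

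The next quantity measures how rarely the observed features can visit the features produced by an intervention. Ball masses of this kind also appear in the covariate-shift theory of Kpotufe and Martinet (2021) and Pathak et al. (2022). We write $\mathbb B(z,r)$ for the closed Euclidean ball.

**Definition 2 (Coverage Exponent).** Let $\zeta:[-1,1]\to\mathbb R^d$ be a random curve with $\|\zeta\|_\gamma\le1$. Let $\nu_\zeta$ be the law of $\zeta(0)$, and $\mu_\zeta$ the law of $\zeta$ at an independent uniform time. Define
$$\Lambda(r)=\inf_\zeta\ \operatorname*{ess\,sup}_{z\sim\nu_\zeta}\ \mu_\zeta(\mathbb B(z,r)),\qquad D_*=\limsup_{r\to0}\frac{\log\Lambda(r)}{\log r}.$$

We also use two explicit exponents,
$$D_+=d+\frac1{\gamma\wedge1},\qquad D_-=\max\Big\{d+\frac1\gamma,\ d+1-\frac{1-1/\gamma}d\Big\}.$$
Constants $c,C>0$ may depend on $d,\beta,\gamma,B,\pi_0,x_0,x_1$ and $\eta$, and may change between occurrences.

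**Theorem 3 (Causal effect estimation).** Let $D=D_*$ if $\beta\le1$, and $D=D_+$ if $\beta>1$. Under Assumptions 1–3, for every $\eta>0$,
$$\mathbb E|\hat\tau-\tau|\le Cn^\eta\Big\{(n^{-1}+\varepsilon^2)^{\frac s{2s+1}}+n^{-\frac\beta D}\Big\}.$$
If $\beta\le1$ or $\gamma\ge\beta$, the bound also holds with $D_+$ in place of $D$ and a power of $\log n$ in place of $n^\eta$. In particular, for $\gamma\ge\max\{1,\beta\}$,
$$\mathbb E|\hat\tau-\tau|\le C(\log n)^C\Big\{n^{-\frac\beta{1+\max\{d,2\beta\}}}+\varepsilon^{\frac{2\beta}{2\beta+1}}\Big\}.\tag2$$

The exponent of $n$ in (2) is strictly better than that in (1) for every $\beta$ and $d$. The general bound has three sources.

1. The term $n^{-s/(2s+1)}$ is the cost of a one-dimensional regression on the treatment. It does not involve $d$.
2. The term $n^{-\beta/D}$ comes from interventional features that have no observed feature nearby.
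3. The term $\varepsilon^{2s/(2s+1)}$ arises because the embedding error can concentrate near $x_0$ or $x_1$.

Each term is necessary, the second with $D_*$ as its dimension. Let $\mathcal R_n(\varepsilon)=\sup_h\inf_{\tilde\tau}\sup_{\mathbb P}\mathbb E|\tilde\tau-\tau|$, where $(h,\mathbb P)$ satisfies Assumptions 1–3. The estimator $\tilde\tau$ knows $h$ and observes $(Y_i,A_i,W_i)$ completely.

**Theorem 4 (Lower bound).** For every $\eta>0$, all large $n$ and all $\varepsilon\in[0,1]$,
$$\mathcal R_n(\varepsilon)\ge c(n^{-1}+\varepsilon^2)^{\frac s{2s+1}}+cn^{-\frac\beta{D_-}-\eta}.$$
Moreover, $\mathcal R_n(0)\ge n^{-\beta/D_*-\eta}$ for infinitely many $n$. The laws used have no unmeasured confounding, have treatment densities in $[1/2,3/2]$, and satisfy the conditional density assumption of CSP with a fixed radius.

**Theorem 5 (Value of the coverage exponent).** For every $\eta>0$ and $r\in(0,1]$, we have $cr^{D_+}\le\Lambda(r)\le Cr^{D_--\eta}$. Hence $d<D_-\le D_*\le D_+$. Furthermore,
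$$D_*=D_-=\begin{cases}d+1/\gamma,&\text{if }\gamma\le1\text{ or }d=1,\\[2pt] 5/2+1/(2\gamma),&\text{if }d=2\text{ and }1\le\gamma\le2.\end{cases}$$

Consequently $\hat\tau$ has the optimal exponent whenever $\min\{\beta,\gamma\}\le1$. When $\beta,\gamma>1$, it has the optimal exponent if $d+1\le\beta(2+1/s)$, because the first term then dominates. Together these cases cover all $d\le\max\{2,2\beta\}$. In the remaining cases $D_+-D_-<1/d$. The table gives examples of the exponent $e$ in the rate $n^{-e}$, with $\varepsilon=0$.

| $\beta$ | $\gamma$ | $d$ | Exponent in (1) | Minimax exponent |
|---|---|---|---|---|
| 1 | 1 | 2 | 1/5 | 1/3 |
| 2 | 2 | 4 | 2/9 | 2/5 |
| 3 | 1 | 11 | 1/6 | 1/4 |
| 1/2 | 1 | 2 | 1/8 | 1/6 |
| 1/2 | 2 | 2 | 1/8 | 2/11 |

Theorem 4 also shows that the shift cannot be treated as a constant under Assumptions 1–3. No uniform bound is linear in $\varepsilon$. For $\gamma=1$ and $\beta>d+1$, no estimator attains the exponent in (1) uniformly. If one does assume a bounded shift, as the proof of (1) implicitly does, the same estimator improves that exponent for all $\beta$ and $d$. Bounds of the following form are familiar for balancing estimators, and we record this one to complete the comparison.

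**Proposition 6 (Bounded shift).** Let Assumption 3 hold and let $T\ge1$. Suppose that $\mathbb E|f(x,W)|\le T\{\mathbb Ef(A,W)^2\}^{1/2}$ for $x\in\{x_0,x_1\}$, whenever $f=m-g_0\circ h$ or $f=g\circ h$ with $g\in\mathcal G$. Then, without Assumptions 1 and 2,
$$\mathbb E|\hat\tau-\tau|\le CT\,(n^{-1/2}+n^{-\beta/d}+\varepsilon)\log n.$$

## 4. Discussion

The improvement comes from the residual correction, and we make no claim about the uncorrected ACEE average. Our hypotheses and those of CSP are not nested. We need no conditional density, but we replace their shift coefficient by explicit conditions, measure transfer error through the conditional mean, and exclude proxies computed from the target outcomes. The estimator uses $\beta$ and $B$, and we have not studied its computation.

Besides the factor $n^\eta$, two questions remain. The bounds do not match when $\beta,\gamma>1$ and $d+1>\beta(2+1/s)$. Also, for $\beta\le1$ the estimator is always optimal, but we know $D_*$ numerically only in the cases of Theorem 5. For $d\ge3$ its value is tied to the higher-dimensional point–line problem studied by Hunter et al. (2026).

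## Appendix A. Technical Proofs

Write $\mu$ for the law of $Z_1$ and $\nu_x$ for the law of $h(x,W)$, and let $N_u(g)=\#\{i:|g(Z_i)|>u\}$. In upper bounds concerning one value $x\in\{x_0,x_1\}$, we change the treatment scale affinely so that $x=0$ and $[-1,1]\subset I$. This affects only constants. Throughout, $b:\mathbb R\to[0,1]$ is a fixed smooth function supported in $(-1,1)$ with $b(0)=1$.

**Proof of Theorem 3.** *Step 1: duality.* The set $\mathcal G$ is symmetric, convex and compact in the sup norm. By the minimax theorem,
$$\Omega(\sigma)=\sup\Big\{L_ng:\ g\in\mathcal G,\ \sum_ig(Z_i)^2\le\sigma^2\Big\}.\tag3$$
Thus $\Omega$ is nondecreasing and at most $2$. The constraint is vacuous at $\sigma_{\max}$, so $\omega^{\sigma_{\max}}=0$.

*Step 2: selection.* Put $e=m-g_0\circ h$, $e_i=e(A_i,W_i)$ and $U_i=Y_i-m(A_i,W_i)$. With $0/0=0$, let
$$\Sigma=\Big(\sum_ie_i^2\Big)^{1/2}+\max_\sigma\frac{|\sum_i\omega_i^\sigma U_i|}{|\omega^\sigma|_2}.$$
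The weights depend only on $(A_i,W_i)_{i\le n}$, and the grid has $O(\log n)$ values. Hence $\mathbb E\Sigma^2\le C(n\varepsilon^2+\log n)$. We have
$$\hat\tau_\sigma-L_ng_0=L_n(\tilde g-g_0)-\sum_i\omega^\sigma_i(\tilde g-g_0)(Z_i)+\sum_i\omega_i^\sigma(e_i+U_i).$$
So $|\hat\tau_\sigma-L_ng_0|\le2B\Omega(\sigma)$ whenever $\sigma\ge\min\{\Sigma,\sigma_{\max}\}$. Let $\sigma_*\le1+2\Sigma$ be the least such grid value. Then $\hat\sigma\le\sigma_*$, and the intervals at these two values intersect. Therefore
$$|\hat\tau-L_ng_0|\le6B\Omega(\sigma_*),\qquad\mathbb E\sigma_*^2\le C(n\varepsilon^2+\log n).\tag4$$

*Step 3: the modulus.* Let $\rho$ be the minimum of $1$ and $(n^{-1}+\varepsilon^2)^{s/(2s+1)}+n^{-\beta/D}$. The standard empirical process bound for Hölder balls, valid for every law on $[0,1]^d$ (Kloeckner, 2020), gives
$$\mathbb E\sup_{g\in\mathcal G}|L_ng-\mathbb EL_ng|\le C(n^{-1/2}\log n+n^{-\beta/d}).\tag5$$
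This is at most $C\rho$, since $D>d$. With $u$ ranging over the values $2^i\rho\le1$, $i\ge0$,
$$\int|g|\,d\nu_x\le C\rho+C\sum_uu\,\nu_x(|g|>Cu).$$
Apply Lemma 9, and use $N_u(g)\le\sigma^2/u^2$ for $g$ as in (3). Simultaneously for all $\sigma$, we obtain
$$\Omega(\sigma)\le\Delta+\frac{C(\log n)^C\sigma^2}{n\rho^{1+1/s}}.$$
Here $\Delta$ does not depend on $\sigma$, and
$$\mathbb E\Delta\le C\rho+Cn^{\eta-1}\sum_u(u^{1-D/\beta}+u^{1-1/s})\le Cn^\eta\rho\log n.$$
The last step bounds each power at $u=\rho$ or $u=1$, and uses that $\rho^{-D/\beta}$, $\rho^{-1/s}$ and $\rho^{-1}$ are at most $n$. Since $n^{-1}+\varepsilon^2\le2\rho^{2+1/s}$, (4) gives $\mathbb E|\hat\tau-L_ng_0|\le Cn^\eta(\log n)^C\rho$.

*Step 4: the embedding error.* Clearly
$$\mathbb E|L_ng_0-\tau|\le2Bn^{-1/2}+\sum_{x\in\{x_0,x_1\}}\mathbb E|e(x,W)|.$$
By Lemma 7(a), $\|e(\cdot,w)\|_s\le C$. Average Lemma 7(b) over its nodes, then use Cauchy–Schwarz and positivity. For $t\le1$ this gives
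$$\mathbb E|e(0,W)|\le Ct^s+\frac Ct\,\mathbb E\int_0^t|e(a,W)|\,da\le C(t^s+\varepsilon t^{-1/2}).$$
Take $t=\rho^{1/s}$ and rename $\eta$. The logarithmic version follows in the same way from the last sentence of Lemma 9. ∎

**Proof of Theorem 4.** Given $(A,W)$, let $Y$ have density
$$\phi(y)\{1+m(A,W)\exp(1/2)\sin y\},\qquad|m|\le1/4,\tag6$$
where $\phi$ is the standard normal density. Its mean is $m$ and its variance is at most $1$. When $m=g\circ h^0$, it is a Gaussian kernel times a $\beta$-smooth function of $(y,h^0)$ that is bounded away from zero, as CSP require.

*The first term.* Let $t$ be small. Choose curves $\zeta_\pm$ and a function $g$, using only the first coordinate, as follows.

- If $s=\beta$, let $\zeta_\pm(a)=\frac12\pm\{\frac14+\frac{a-x_1}8\}$. Let $g(\frac12\pm\{\frac14+\frac v8\})=\pm ct^\beta b(v/t)$ for $|v|\le1$, and $g=0$ elsewhere.
- Otherwise $s=\gamma(\beta\wedge1)$. Let $\zeta_\pm(a)=\frac12\pm ct^\gamma b((a-x_1)/t)$ and $g(\frac12+v)=c\operatorname{sign}(v)|v|^{\beta\wedge1}$.

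For small $c$, all required norms are at most $1$. In both cases $g\circ\zeta_\pm=\pm f$, where $f$ is supported in $J=[x_1-t,x_1+t]$ and $0\le f\le f(x_1)\asymp t^s$.

First take $W$ constant, $A$ uniform, $h=\zeta_+$, and the two functions $\pm g$. The Kullback–Leibler divergence between the two samples is at most $Cnt^{2s+1}$. Le Cam's method with $t=cn^{-1/(2s+1)}$ gives the lower bound $cn^{-s/(2s+1)}$.

For $\varepsilon>0$, take $W$ uniform on $\{1,\dots,n^2\}$, and let $h^0(\cdot,j)=\zeta_{\xi_j}$ for unknown signs $\xi_j$. Let the supplied embedding $h$ be constant and let $g_0=0$. Assumption 3 holds for $t=c\varepsilon^{2/(2s+1)}$. Lemma 10 with $R_j=J\times\{j\}$ gives the lower bound $c\varepsilon^{2s/(2s+1)}$.

*The second term.* Let $D'>\max\{d,1/(\gamma\wedge1)\}$. Suppose that $r$ is small, $\Lambda(r)<r^{D'}$ and $r^{D'}\asymp n^{-1-\eta}$. We show that $\mathcal R_n(0)\ge cr^\beta$. This suffices, because $D_-$ exceeds the stated threshold for $D'$. Indeed, such an $r$ exists for infinitely many $n$ if $D'<D_*$, and by Theorem 5 for all large $n$ if $D'<D_-$.

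Choose a random curve $\zeta$ with $\mu_\zeta(\mathbb B(z,r))\le r^{D'}$ for $\nu_\zeta$-almost every $z$. Partition $\mathbb R^d$ into grid cubes of diameter $r/4$. One residue class of cubes modulo $3$ has $\nu_\zeta$-mass at least $3^{-d}$. Let $Q_j$ be its cubes of positive mass, and $Q_j'$ their concentric doubles, which are disjoint.

A curve starting in $Q_j'$ stays within $r$ of every point of $Q_j$ for a time at least $cr^{1/(\gamma\wedge1)}$. With $S=\bigcup_jQ_j'$, it follows that
$$\mu_\zeta(Q_j')\le r^{D'},\qquad\max_j\nu_\zeta(Q_j')\le Cr^{D'-1/(\gamma\wedge1)}=o(1),\qquad\mu_\zeta(S)\le Cr^{D'-d}=o(1).$$

Let $W=\zeta$ and $h(a,\zeta)=\zeta(v(a-x_1))$, identifying $[-1,1]^d$ affinely with $[0,1]^d$. By averaging, some $v\in[1/2,1]$ gives $\mathbb P(h(x_0,W)\in S)=o(1)$. By Markov's inequality, the curve $h(\cdot,W)$ spends more than half of $I$ in $S$ with probability $o(1)$. Condition the law of $W$ to exclude both events.

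Let $b_j$ be translates of a smooth $[0,1]$-valued bump at scale $r$, equal to $1$ on $Q_j$ and supported in $Q_j'$. For signs $\xi_j$, put $g_0=cr^\beta\sum_j\xi_jb_j$ and $m=g_0\circ h$. For small $c$, Assumptions 2 and 3 hold with $\varepsilon=0$. The sets $R_j=\{(a,w):h(a,w)\in Q_j'\}$ have $\operatorname{Leb}\otimes\mathbb P_W$-measure at most $Cr^{D'}$. Lemma 10 applies with $m_j=cr^\beta b_j\circ h$ and proves the claim. ∎

**Proof of Theorem 5.** *Step 1: elementary bounds.* Some cube of diameter $r/2$ has $\nu_\zeta$-mass at least $cr^d$. Curves starting there move by at most $r/2$ in time $cr^{1/(\gamma\wedge1)}$. Hence $\Lambda(r)\ge cr^{D_+}$.

For upper bounds, suppose that $N$ curves satisfy the following conditions:

- $\|\zeta_j\|_\gamma\le C$;
- $\zeta_j$ stays farther than $cr$ from $\zeta_i(0)$ for all $i\ne j$;
- $\zeta_j(a)$ is within $cr$ of $\zeta_j(0)$ only when $|a|\le t'$.

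Choosing one curve uniformly and dividing it by $C$ gives
$$\Lambda(cr/C)\le t'/N.\tag7$$
Take points $z_j$ on a grid of spacing $8r$ in $[0,1]^d$, and let $\zeta_j(a)=z_j+2r\{1-b(a/r^{1/\gamma})\}\mathbf e_1$. This yields $\Lambda(r)\le Cr^{d+1/\gamma}$, which settles the case $\gamma\le1$. From now on $\gamma>1$.

*Step 2: a block of lines, for $d\ge2$.* The quadratic identity used here adapts that of Hunter et al. (2026). The use of the trace and norm of a number field is due to Pohoata (2026).

Fix a totally real field of large degree $k$, such as $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O\subset\mathbb R$ be its ring of integers. Constants may now depend on $k$. For $u\in\mathcal O$, let $|u|'$ be its largest absolute value under the other $k-1$ embeddings. We use three standard facts.

1. If $u\ne0$, then $|u|\ge(|u|')^{-(k-1)}$, since its norm is a nonzero integer.
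2. The trace is integer-valued, and $\operatorname{Tr}(u^2)>0$ for $u\ne0$.
3. Every real number is within $C$ of some $u\in\mathcal O$ with $|u|'\le C$, since the embeddings map $\mathcal O$ onto a full lattice in $\mathbb R^k$.

Fix an integral basis and a large integer $H$. Let $[H]$ denote the elements with coordinates in $\{0,\dots,H-1\}$. Each $x\in[H^{d-1}]$ has an expansion $x=\sum_{i=1}^{d-1}H^{i-1}v_i(x)$ with $v_i(x)\in[H]$. For $(x,y)\in\mathcal O\times\mathcal O^{d-1}$ define
$$F(x,y)=\operatorname{Tr}\Big(x^2-2\sum_{i=1}^{d-1}H^{i-1}y_i\Big).$$
On $[H^{d-1}]\times[H^d]^{d-1}$ we have $|F|\le CH^{2d-2}$. So some level set $E$ in this box has $|E|\ge cH^{k(d^2-1)-2d}$. For $(x,y)\in E$ and $x'\in\mathcal O$,
$$F\big(x',y+(x'-x)v(x)\big)-F(x,y)=\operatorname{Tr}\big((x'-x)^2\big).$$
By fact 2, the line through $(x,y)$ with direction $(1,v(x))$ contains no other point of $E$.

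*Step 3: bending the lines past other blocks.* Put $t=H^{-dk/(\gamma-1)}$ and $\Psi(x,y)=t(x/H^{d-1},y/H^d)$. The set $\Psi(E)$ has diameter at most $C_1t$. The directions become $(1,v/H)$, of length at most $C_1$.

Fix $C_2$ large compared with $C_1^2$. By fact 3, there are at least $ct^{-d}$ translates of $E$ whose images under $\Psi$ lie in a bounded set and are at mutual distance at least $C_2t$. The translation vectors lie in $\mathcal O^d$ and have $|\cdot|'\le C$ in every coordinate. Each point keeps its direction. Call the image points *sites*.

Take two sites with preimages $(x,y)$ and $(x',y')$, where the first has direction $(1,v)$. Every coordinate of $y'-y-(x'-x)v$ lies in $\mathcal O$ and has $|\cdot|'\le CH^d$. By fact 1, every coordinate of the scaled offset
$$tH^{-d}\{y'-y-(x'-x)v\}\tag8$$
is either zero or at least $2r$ in absolute value, where $r=ctH^{-dk}=ct^\gamma$.

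Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. To a site $z$ attach the curve
$$\zeta_z(a)=z+a(1,v/H)+r\chi\big(a/(C_1t)\big)\mathbf e_2.$$
Its $\gamma$-norm on $[-1,1]$ is at most $C$, because $r\asymp t^\gamma$. Let $z'$ be another site, and let $a'\in\mathbb R$ be the time at which $\zeta_z$ has the same first coordinate as $z'$. Then $|\zeta_z(a')-z'|\ge r$, by one of three arguments.

- If $z'$ is in the same block, then $|a'|\le C_1t$. The curve has not yet bent, and (8) is nonzero by Step 2.
- If $z'$ is in another block and $|a'|\le2C_1t$, the claim follows from the spacing of the blocks.
- If $|a'|>2C_1t$, the curve has moved by exactly $r$ in a coordinate in which (8) is zero or at least $2r$ in absolute value.

The curve is $C$-Lipschitz and its first coordinate has unit speed. It therefore stays farther than $cr$ from $z'$, and it is within $cr$ of $z$ only for $|a|\le cr$. The number of sites is $N\ge ct^{-d}(t/r)^{d-1/d-2/k}$. By (7),
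$$\Lambda(cr)\le Cr^{d+1}(t/r)^{1/d+2/k}\le Cr^{D_--2/k}.$$
Consecutive values of $H$ give comparable values of $r$, and $\Lambda$ is monotone. Taking $k\ge2/\eta$ proves the upper bound on $\Lambda$.

*Step 4: sharpness for $d=1$, and for $d=2$ with $\gamma\le2$.* We use Corollary 1.2 of Cohen, Pohoata and Zakharov (2025), in the following form.

> For every $\eta>0$ there is $C$ with this property. If $p_1,\dots,p_N\in[0,1]^2$ lie on lines $\ell_1,\dots,\ell_N$ respectively, and $\operatorname{dist}(p_i,\ell_j)>\delta$ for all $i\ne j$, where $0<\delta\le2$, then $N\le C\delta^{-3/2-\eta}$.

Let $r$ be small, $t=r^{1/\gamma}$, and $C_0$ large. Suppose that $\mu_\zeta(\mathbb B(z,C_0r))\le\lambda$ for $\nu_\zeta$-almost every $z$. Let $P_\zeta$ be the Taylor polynomial of $\zeta$ at $0$, of degree $\lceil\gamma\rceil-1$. Then $|\zeta-P_\zeta|\le Cr$ on $[-t,t]$. Put
$$\ell(\zeta)=\max_{|a|\le t}|P_\zeta(a)-\zeta(0)|\le Ct.$$
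Group the curves into the classes $\ell<\ell(\zeta)\le2\ell$, with $\ell=2^ir$ and $i\ge0$. Add a bottom class $\ell(\zeta)\le r$, for which we set $\ell=r$. Fix a class of probability $p\ge c/\log(1/r)$.

Say that $\zeta'$ *covers* $\zeta$ if $P_{\zeta'}([-t,t])$ comes within $r$ of $\zeta(0)$. Markov's inequality for polynomials gives $|P'_{\zeta'}|\le C\ell/t$ on $[-t,t]$. So a covering curve spends time at least $ctr/\ell$ in $\mathbb B(\zeta(0),C_0r)$. For two independent draws from the class, the first therefore covers the second with probability at most $C\lambda\ell/(ptr)$.

A family in the class in which no member covers another has at most $N=\lceil C\ell^{-d}(\ell/r)^{d-1/d+\eta}\rceil$ members. In the bottom class this holds because the starting points are $r$-separated. For the other classes we argue as follows.

- If $d=1$, the range of $P_\zeta$ contains an interval of length $\ell$ on one side of $\zeta(0)$. Members with the same side have $\ell$-separated starting points.
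- If $d=2$, the range is a segment centered at $\zeta(0)$ with half-length above $\ell$. Among members starting in one square of side $\ell/2$, each starting point is thus farther than $r$ from the full lines of the others. Rescale and apply the cited theorem in each of the $O(\ell^{-2})$ squares.

We finish by subsampling, as in Corollary 1.3 of the same paper. Among $2N$ independent draws there are at least $N$ ordered covering pairs, since deleting one member of each pair leaves at most $N$ curves. Taking expectations gives $N\le CN^2\lambda\ell/(ptr)$. Since $\ell\le Ct$,
$$\lambda\ge\frac{cptr}{\ell N}\ge cp\,t\,\ell^{1/d-1}r^{d+1-1/d+\eta}\ge cp\,t^{1/d}r^{d+1-1/d+\eta}=cp\,r^{D_-+\eta}.$$
Hence $D_*\le D_-$. ∎

**Proof of Proposition 6.** Equations (3)–(5) do not use Assumptions 1 and 2. Apply Lemma 8 with one stage, $Z^1=h(A,W)$, and Taylor polynomials on cubes of side comparable to $u^{1/\beta}$. This gives
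$$\mu(|g|>Cu)\le p_u+CN_u(g)\frac{\log n}n,\qquad\mathbb Ep_u\le\frac{Cu^{-d/\beta}}n.$$
Let $\rho=\max\{n^{-1/2},n^{-\beta/d}\}$. Multiply by $u^2$ and sum over $u=2^i\rho\le1$. For $g$ as in (3) we have $\sum_uu^2N_u(g)\le C\sigma^2$. Hence
$$\int g^2d\mu\le\Delta'+C\sigma^2\frac{\log n}n,\qquad\mathbb E\Delta'\le C\rho^2\log n.$$
The shift condition gives $|\mathbb EL_ng|\le2T(\int g^2d\mu)^{1/2}$ and $|\mathbb EL_ng_0-\tau|\le2T\varepsilon$. Combine these bounds with (3)–(5). ∎

## Appendix B. Technical Lemmas

Let $\gamma'=\max\{1,\gamma\}$ and $k=\lceil s\rceil$. For $1\le l\le k$, let $I_l=[\frac{2l-1}{2k},\frac{2l}{2k}]$.

**Lemma 7.** (a) Let $\zeta$ map an interval of length at most $2$ into a convex subset of $[0,1]^d$, with $\|\zeta\|_\gamma\le C$. For $f$ defined on that subset, $\|f\circ\zeta\|_s\le C\|f\|_\beta$ and $\|f\circ\zeta\|_\gamma\le C\|f\|_{\gamma'}$.

(b) Let $t\le1$, $a\in[0,t]$ and $a_l\in tI_l$. The Lagrange coefficients $\kappa_l$ for evaluation at $a$ from the nodes $a_l$ satisfy $|\kappa_l|\le C$. For $f$ on $[0,t]$,
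$$\Big|f(a)-\sum_l\kappa_lf(a_l)\Big|\le Ct^s\|f\|_s.$$

**Proof.** Part (a) follows from the chain rule and the rules for products and compositions of Hölder functions. In (b), the nodes are $t/(2k)$-separated, and interpolation reproduces the Taylor polynomial of degree $k-1$. ∎

The next lemma handles a function that is locally linear in a few features once its values at earlier stages have been subtracted. It shows that such a function is small on most of the population if it is small on most of the sample.

**Lemma 8.** Let $X$ have law $\Pi$, let $Z^1(X),\dots,Z^K(X)\in[0,1]^d$, and fix $u>0$. For each stage $\alpha$, let $Q_\alpha(X)$ take values in a finite set $\mathcal Q_\alpha$ of cells, let $V_\alpha(X)\in\mathbb R^q$, and let $|\kappa_{\alpha\alpha'}(X)|\le C_0$. Suppose that every $g\in\mathcal G$ admits vectors $\theta_{\alpha,Q}$ such that, for all $X$ and $\alpha$,
$$\Big|g(Z^\alpha)-\sum_{\alpha'<\alpha}\kappa_{\alpha\alpha'}g(Z^{\alpha'})-\theta_{\alpha,Q_\alpha}^\top V_\alpha\Big|\le C_0u.\tag9$$
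Draw independent i.i.d. batches from $\Pi$ of sizes $1\le n_\alpha\le n$, with $n_{\alpha'}\le4n_\alpha$ for $\alpha'>\alpha$. Let $N(g)$ count, over all $\alpha$, the draws in batch $\alpha$ with $|g(Z^\alpha)|>u$. Then there is a random $p\ge0$ with $\mathbb Ep\le C\sum_\alpha|\mathcal Q_\alpha|/n_\alpha$ such that, for all $g\in\mathcal G$,
$$\Pi\Big(\max_\alpha|g(Z^\alpha)|>Cu\Big)\le p+(C\log n)^K\frac{N(g)}{n_K}.$$
Here $C$ depends only on $K,q,C_0$.

**Proof.** *Exceptional sets that do not depend on $g$.* Let $F_0=\emptyset$. Obtain $F_\alpha$ from $F_{\alpha-1}$ by adding each $X$ for which $V_\alpha(X)$ cannot be written as $\sum_ic_iV_\alpha(X_i)$ with $\sum_i|c_i|\le q$. The sum runs over the draws of batch $\alpha$ that lie outside $F_{\alpha-1}$ and in the same cell as $X$. The set $F_{\alpha-1}$ depends only on earlier batches.

Add a fresh draw to batch $\alpha$. In each cell, consider the vectors $V_\alpha$ of the draws outside $F_{\alpha-1}$, and choose among them a basis of their span with maximal volume. By Cramer's rule, all the other vectors have coefficients in $[-1,1]$. (This is Auerbach's classical argument.) So at most $q|\mathcal Q_\alpha|$ of these draws cannot be represented by the others. By exchangeability,
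$$\mathbb E\,\Pi(F_\alpha\setminus F_{\alpha-1})\le q|\mathcal Q_\alpha|/(n_\alpha+1).\tag{10}$$

*Comparison of batches.* Given the earlier batches, consider the sets
$$S=\{X\notin F_{\alpha-1}:\ Q_\alpha(X)=Q,\ |\theta^\top V_\alpha(X)|>v\},$$
indexed by $(Q,\theta,v)$. Their VC dimension is bounded in terms of $q$, because a shattered set lies in one cell. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a batch $\alpha'\ge\alpha$, with probability at least $1-1/n$, the count $\#_{\alpha'}S$ of its draws in $S$ satisfies, for all such $S$,
$$\#_{\alpha'}S\le2n_{\alpha'}\Pi(S)+C\log n,\qquad n_{\alpha'}\Pi(S)\le2\#_{\alpha'}S+C\log n.$$
Set $p=1$ if any of these at most $K^2$ events fails, and $p=\Pi(F_K)$ otherwise. By (10), $\mathbb Ep$ obeys the stated bound. Assume from now on that none fails.

Let $\Gamma_\alpha$ be the measure $n_K\Pi$ plus a unit mass at every draw in the batches after $\alpha$. Then
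$$\Gamma_\alpha(S)\le C(\#_\alpha S+\log n).\tag{11}$$

*Induction.* Fix $g$. Define $b_0=0$, $v_\alpha=1+C_0+KC_0b_{\alpha-1}$ and $b_\alpha=b_{\alpha-1}+(q+1)v_\alpha$. Let $E_0=\emptyset$ and
$$E_\alpha=\Big\{X\notin F_\alpha:\ \max_{\alpha'\le\alpha}|g(Z^{\alpha'})|>b_\alpha u\Big\}.$$
Let $S_Q$ be the set above with $\theta=\theta_{\alpha,Q}$ and $v=v_\alpha u$. By (9), a draw of batch $\alpha$ in $S_Q$ either lies in $E_{\alpha-1}$ or has $|g(Z^\alpha)|>u$. Thus
$$\sum_Q\#_\alpha S_Q\le\Gamma_{\alpha-1}(E_{\alpha-1})+N(g).$$

If $\#_\alpha S_Q=0$, then every $X\notin F_\alpha$ in cell $Q$ has $|\theta_{\alpha,Q}^\top V_\alpha|\le qv_\alpha u$, by the definition of $F_\alpha$. In the other cells the same bound holds for $X\notin F_\alpha\cup S_Q$. By (9) again, $E_\alpha$ is contained in the union of $E_{\alpha-1}$ and those $S_Q$ with $\#_\alpha S_Q\ge1$. Now (11) gives
$$\Gamma_\alpha(E_\alpha)\le C\log n\,\{\Gamma_{\alpha-1}(E_{\alpha-1})+N(g)\}.$$
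Therefore $n_K\Pi(E_K)\le(C\log n)^KN(g)$, which proves the lemma. ∎

**Lemma 9.** Let Assumptions 1 and 2 hold, and let $D$ be as in Theorem 3. Fix $x\in\{x_0,x_1\}$, $\eta>0$ and $n^{-s/(2s+1)}\le u\le1$. Possibly on an enlarged probability space, there is $p_u\ge0$ such that, for all $g\in\mathcal G$,
$$\nu_x(|g|>Cu)\le p_u+\frac{C(\log n)^CN_u(g)}{nu^{1/s}},\qquad\mathbb Ep_u\le Cn^{\eta-1}(u^{-D/\beta}+u^{-1/s}).$$
If $\beta\le1$ or $\gamma\ge\beta$, this also holds with $\eta=0$ and $D=D_+$.

**Proof.** Normalize so that $x=0$, and write $\nu=\nu_x$.

*Case $\beta\le1$.* Let $r=u^{1/\beta}\ge1/n$. Partition $[0,1]^d$ into equal cubes $Q$ of side between $r/2$ and $r$. Let $Q^*$ be the closed $r$-neighborhood of $Q$ in $[0,1]^d$. A curve $h(\cdot,w)$ starting in $Q$ stays in $Q^*$ for a time $cr^{1/(\gamma\wedge1)}=cu^{1/s}$. By positivity, $\mu(Q^*)\ge cu^{1/s}\nu(Q)$.

Call $Q$ deficient if $Q^*$ contains fewer than $n\mu(Q^*)/2$ of the $Z_i$. Let $p_u$ be the total $\nu$-mass of the deficient cubes. Suppose that $Q$ is not deficient and that $|g|>Cu$ somewhere on $Q$. Then $|g|>u$ throughout $Q^*$, and hence at no fewer than $cnu^{1/s}\nu(Q)$ sample points. The sets $Q^*$ have bounded overlap, so the first inequality follows.

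For a curve $\zeta$ as in Definition 2, let $F=\{z:\mu_\zeta(\mathbb B(z,r))\le\lambda\}$. Conditioning on $\zeta(0)\in F$ shows that $\nu_\zeta(F)\le\lambda/\Lambda(r)$. Apply this to $h(\cdot,W)/C$ and use positivity to get
$$\nu\{z:\mu(\mathbb B(z,r))\le\lambda\}\le C\lambda/\Lambda(r/C).$$
By Chernoff's inequality,
$$\mathbb Ep_u\le\int\exp\{-n\mu(\mathbb B(z,r))/8\}\,d\nu(z)\le\frac C{n\Lambda(r/C)}.$$
Conclude from $\Lambda(r)\ge cr^{D_*+\eta}$, or from $\Lambda(r)\ge cr^{D_+}$.

*Case $\beta>1$.* Put $t_0=u^{\gamma'/(\beta\gamma)}$. If $\gamma\ge\beta$, then $t_0=u^{1/s}$ and we set $J=0$. Otherwise $s=\gamma$ and $\gamma'<\beta$. In that case let $J=\lceil1/\eta\rceil$, and let $t_0\ge\dots\ge t_J=u^{1/s}$ be a geometric sequence. Then $t_{j-1}/t_j\le n^\eta$.

The stages are the $K=k(J+1)$ pairs $\alpha=(j,l)$, in lexicographic order. Let $X$ consist of $W$ and independent treatments $a_\alpha$ uniform on $t_jI_l$. Put $Z^\alpha=h(a_\alpha,W)$.

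We first extract the batches from the data. By positivity, the law of $A$ given $W$ dominates $(\pi_0/K)\sum_\alpha\operatorname{Leb}|_{t_jI_l}$. So each unit can be given at most one random label, independently of its $W$. Label $\alpha$ has probability $\pi_0t_j/(2kK)$, and given this label, $A$ is uniform on $t_jI_l$ and independent of $W$. Complete each labeled unit to a copy of $X$ with $a_\alpha=A$.

Given the labels, these copies form independent batches, and $N(g)\le N_u(g)$. Since $nt_J\ge n^{2s/(2s+1)}$, with probability at least $1-C/n$ every batch size is within a factor $2$ of its mean. Set $p_u=1$ if this fails.

We now verify (9). For $j=0$, the cell is the grid cube of side comparable to $u^{1/\beta}$ that contains $Z^\alpha$. The vector $V_\alpha$ lists the monomials of degree below $\beta$ at $Z^\alpha$, and all $\kappa_{\alpha\alpha'}$ vanish. Taylor's theorem gives (9), and
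$$|\mathcal Q_\alpha|/n_\alpha\le Cu^{-d/\beta}/(nt_0)=Cu^{-D_+/\beta}/n.$$

For $j\ge1$, define $R(t)=(ut^{-\gamma})^{1/(\beta-\gamma')}$, so that $R(t_0)=u^{1/\beta}$ and $R(t_J)=1$. Put $R=R(t_{j-1})$. The cell is the grid cube $Q$ of side comparable to $R$ that contains $h(0,W)$. On $[0,t_{j-1}]$, the curve moves by at most $Ct_0^{\gamma\wedge1}=Cu^{1/\beta}\le CR$.

Let $P_Q$ be the Taylor polynomial of $g$ at the center of $Q$. On the $CR$-neighborhood of $Q$ in $[0,1]^d$, Taylor's theorem gives $\|g-P_Q\|_{\gamma'}\le CR^{\beta-\gamma'}$. Let $\kappa_{\alpha\alpha'}$ be the Lagrange coefficients for evaluation at $a_\alpha$ from the $k$ nodes of level $j-1$, and zero for all other $\alpha'$. Write
$$\mathcal Ef=f(Z^\alpha)-\sum_{\alpha'}\kappa_{\alpha\alpha'}f(Z^{\alpha'}).$$
By both parts of Lemma 7,
$$|\mathcal E(g-P_Q)|\le CR^{\beta-\gamma'}t_{j-1}^\gamma=Cu.$$
So (9) holds when $V_\alpha$ lists the values of $\mathcal E$ on the monomials of degree below $\beta$. The function $R(t)^{-d}/t$ is a power of $t$, so it is largest at $t_0$ or $t_J$. Hence
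$$\frac{|\mathcal Q_\alpha|}{n_\alpha}\le Cn^{\eta-1}\frac{R(t_{j-1})^{-d}}{t_{j-1}}\le Cn^{\eta-1}(u^{-D_+/\beta}+u^{-1/s}).$$

Finally, Lemma 7 at level $J$ gives $|g(h(0,W))|\le C\max_\alpha|g(Z^\alpha)|+Cu$, because $t_J^s=u$. Apply Lemma 8, noting that $n_K\ge cnu^{1/s}$. When $J=0$, no factor $n^\eta$ occurs. ∎

The last lemma uses moment matching, in the tradition of Lepski et al. (1999). Related constructions for causal functionals appear in Robins et al. (2009) and Zeng et al. (2024).

**Lemma 10.** Fix $\eta>0$. For each $n$, fix a law of $W$ and finitely many disjoint sets $R_j$ of pairs $(a,w)$ with $a\in I$. Suppose that $\lambda_j=(\operatorname{Leb}\otimes\mathbb P_W)(R_j)\le Cn^{-1-\eta}$, and that every $w$-section of $\bigcup_jR_j$ has length at most $1/2$. Let $0\le m_j\le\rho\le1/4$ vanish outside $R_j$ and at $a=x_0$. Suppose that $q_j=\mathbb Em_j(x_1,W)$ satisfies $\sum_jq_j\ge c\rho$ and $\max_jq_j=o(\rho)$.

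Consider the models (6) with $m=\sum_j\xi_jm_j$, $\xi_j=\pm1$, and treatment density in $[1/2,3/2]$ on $I$. For large $n$, the minimax risk for $\tau$ over these models is at least $c\rho$.

**Proof.** Fix an integer $L>2/\eta$. Draw $i\in\{0,\dots,L\}$ with probability proportional to $\binom Li/(1+i/L)$. Set $\pi=(1+i/L)/2$ and $\xi=\pm(-1)^i$, where the two signs define two priors. An $L$-th difference annihilates polynomials of degree below $L$, so
$$\mathbb E\,\xi\pi^l=0\qquad(1\le l\le L).\tag{12}$$
On the other hand, $\mathbb E\xi=\pm c_L$ with $c_L>0$, because
$$\sum_i(-1)^i\binom Li\frac1{1+i/L}=\int_0^1(1-v^{1/L})^L\,dv>0.$$

Let $(\pi_j,\xi_j)$, $j\ge1$, be independent copies of $(\pi,\xi)$. For each unit, draw $W$ and an independent uniform $A^\circ\in I$. If $(A^\circ,W)\in R_j$, keep $A=A^\circ$ with probability $\pi_j$, and otherwise redraw $A$ uniformly from $\{a\in I:(a,W)\notin\bigcup_jR_j\}$. If $(A^\circ,W)$ lies in no $R_j$, keep $A=A^\circ$. The resulting treatment density lies in $[1/2,3/2]$.

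Reveal all pairs $(A^\circ,W)$, whose law does not involve the parameters. Given them, the likelihood factors over $j$. Up to parameter-free terms, a unit in $R_j$ contributes $\pi_j\{1+\xi_jm_j\exp(1/2)\sin Y\}$ if kept, and $1-\pi_j$ otherwise. If $R_j$ contains at most $L$ units, its factor has the form $P_0(\pi_j)+\xi_j\pi_jP_1(\pi_j)$ with $\deg P_1<L$. By (12), its mean is the same under both priors. The total variation distance between the two mixtures is therefore at most
$$\sum_j(n\lambda_j)^{L+1}\le n(Cn^{-\eta})^L\to0.$$

Under the two priors, $\tau=\sum_j\xi_jq_j$ has means $\pm c_L\sum_jq_j$ and variance at most $\sum_jq_j^2=o(\rho^2)$. An estimator with risk below a small multiple of $\rho$ would distinguish the two mixtures by its sign, which is impossible. ∎
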